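# A Short Proof of the Optimal Guarantees for Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Tan, Battey and Zhou (2022): their doubly smoothed distributed quantile regression estimator attains the full-sample rate, and admits a Bahadur representation, after logarithmically many rounds of communication. The original argument imports five probabilistic results, concerning curvature, the score, gradient linearization and two initial estimators. We replace them by one concentration lemma, proved from Jensen's inequality and a scalar exponential moment. No covering, chaining, symmetrization or contraction argument is needed. The error bounds, probability and sample size condition are unchanged, and one assumption on the kernel is removed. We also show that the printed number of rounds needs a correction when the number of machines is doubly exponential in the local sample size.

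## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on different parts of a response distribution. When the data are held at many sites, one would like to match the accuracy of the pooled estimator while exchanging only a few vectors.

Averaging local estimates achieves this only if there are not too many sites (Volgushev, Chao and Cheng, 2019). For smooth losses, the restriction can be lifted by repeatedly minimizing a local loss whose gradient has been shifted to agree with the global one (Shamir, Srebro and Zhang, 2014; Wang et al., 2017; Jordan, Lee and Yang, 2019). Tan, Battey and Zhou (2022), henceforth TBZ, extended this scheme to quantile regression. They apply convolution smoothing (Fernandes, Guerre and Horta, 2021) with separate local and global bandwidths. Their main result, Theorem 4, gives the optimal rate and a Bahadur representation when the local sample size exceeds a multiple of the dimension plus logarithmic terms. It is built on their Theorems 1 and 2, and most of the probabilistic work behind all three is quoted from other papers.

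The present paper proves these three theorems from first principles, using two observations.

First, the Hessian need not be controlled uniformly. A gradient increment is an integral of the Hessian along a path. If the path is routed through a uniformly distributed point of a ball, an exponential moment of the Hessian at each *fixed* point controls all the increments in that ball, with no logarithmic loss. Applied one derivative lower, the same argument handles the score and both initial estimators.

Second, no separate curvature bound is needed. The linearized gradient points outward on a sphere, which confines the minimizer. The first-order condition then gives the estimation error and the Bahadur remainder together.

Section 2 states the results and compares the two proofs. Appendix A contains the entire argument. The penalized estimator for sparse models in Section 3 of TBZ is a separate procedure and is not treated here.

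**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|u\|_A=\|A^{1/2}u\|_2$, and $\mathbb B(r)=\{u\in\mathbb R^p:\|u\|_2\le r\}$. Centering is denoted by $(1-\mathbb E)Y=Y-\mathbb EY$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants depend only on the parameters in Conditions (C1)–(C3) below and on constants implicit in the hypotheses.

## 2. Guarantees for Distributed Quantile Regression

### 2.1 The doubly smoothed procedure

Let $(y_i,\mathbf x_i)$, $i=1,\dots,N$, be independent copies of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$, where the first coordinate of $\mathbf x$ equals one and

$$y=\mathbf x^{\mathsf T}\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid \mathbf x)=\tau\in(0,1).$$

Each of $m$ machines holds $n=N/m$ observations. The first machine holds those with $i\le n$.

Let $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$. For a kernel $K$ and a bandwidth $a>0$, put $K_a(u)=K(u/a)/a$, $\bar K(u)=\int_{-\infty}^uK(v)\,dv$ and $\ell_a=\rho_\tau*K_a$. Set $\ell_0=\rho_\tau$. The local and global losses are

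$$\hat Q_{1,a}(\beta)=\frac1n\sum_{i=1}^n\ell_a(y_i-\mathbf x_i^{\mathsf T}\beta),\qquad \hat Q_a(\beta)=\frac1N\sum_{i=1}^N\ell_a(y_i-\mathbf x_i^{\mathsf T}\beta).$$

Given bandwidths $b,h>0$ and an initial estimate $\tilde\beta^{(0)}$, the iterate $\tilde\beta^{(t)}$ is any minimizer of the convex function

$$\tilde Q^{(t)}(\beta)=\hat Q_{1,b}(\beta)-\big\langle\nabla\hat Q_{1,b}(\tilde\beta^{(t-1)})-\nabla\hat Q_h(\tilde\beta^{(t-1)}),\,\beta\big\rangle .$$

We work under the following conditions.

**(C1)** Almost surely, the conditional density $f(\cdot\mid\mathbf x)$ of $\varepsilon$ is $l_0$-Lipschitz and $f(0\mid\mathbf x)\ge\underline f>0$.

**(C2)** $K$ is a symmetric probability density with $\kappa_u=\sup K<\infty$ and $\kappa_2=\int u^2K(u)\,du<\infty$.

**(C3)** $\Sigma=\mathbb E(\mathbf x\mathbf x^{\mathsf T})$ is invertible, and $z=\Sigma^{-1/2}\mathbf x$ satisfies $\mathbb P(|z^{\mathsf T}u|\ge\upsilon_1t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.

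These are the conditions of TBZ with two omissions. Their upper bound on the density follows from (C1), and their assumption $\min_{|u|\le1}K(u)>0$ is not needed. Write $\Omega=\Sigma^{-1}$ and $H=\mathbb E\{f(0\mid\mathbf x)\mathbf x\mathbf x^{\mathsf T}\}$.

### 2.2 Estimation error and Bahadur representation

The first result allows an arbitrary initial estimate. For $r_0,r_*,x>0$, define

$$\mathcal E=\Big\{\|\tilde\beta^{(0)}-\beta^*\|_\Sigma\le r_0,\ \ \|\nabla\hat Q_h(\beta^*)\|_\Omega\le r_*\Big\},\qquad \eta=\sqrt{\frac{p+x}{nb}}+\sqrt{\frac{p+x}{Nh}}+b .$$

**Theorem 1.** *Assume (C1)–(C3) and $\max(h,r_0,r_*)\lesssim b$. There is a constant $C_0$ for which the following holds whenever $\theta:=C_0\eta\le1/2$ and $T\ge1$. On $\mathcal E$, outside an event of probability at most $2Te^{-x}$, the first $T$ iterates exist and*

$$\|\tilde\beta^{(T)}-\beta^*\|_\Sigma\le\theta^Tr_0+2r_*/\underline f,\tag{1}$$

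$$\big\|H(\tilde\beta^{(T)}-\beta^*)+\nabla\hat Q_h(\beta^*)\big\|_\Omega\le\underline f\,\theta^Tr_0+2\theta r_*.\tag{2}$$

**Remark 2.** This contains Theorems 1 and 2 of TBZ, which assume

$$r_*\lesssim r_0\lesssim b,\qquad \sqrt{(p+x)/n}\lesssim b\lesssim1,\qquad \sqrt{(p+x)/N}\lesssim h\le b.$$

As in their proofs, $b\lesssim1$ means that $b$ is below a small constant, and "conditioned on $\mathcal E$" means "on $\mathcal E$". These assumptions give $\eta\lesssim b^{1/2}$, and hence $\theta\le\min(1/2,b^{1/3})$.

For $T=1$, the bounds (1) and (2) are of order $\eta r_0+r_*$ and $\eta r_0$. This is their Theorem 1. For $T\ge1+3\log(r_0/r_*)/\log(1/b)$, we have $\theta^{T-1}r_0\le r_*$, so the bounds are of order $r_*$ and $\eta r_*$. This is their Theorem 2, whose proof also uses the one additional round.

The main theorem starts the iteration from an estimate computed on the first machine.

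**Theorem 3.** *Assume (C1)–(C3). Let $m\ge2$ and $q=p+\log(n\log m)$, and suppose that $n\ge Cq$ for a sufficiently large constant $C$. Take $b\asymp(q/n)^{1/3}$ and $h\asymp(q/N)^\gamma$ with $\gamma\in[1/3,1/2]$. Let $\tilde\beta^{(0)}$ minimize either $\hat Q_{1,0}$ or $\hat Q_{1,b}$, and let*

$$1+\frac{3\log m}{\log(n/q)}\le T\lesssim\log m.\tag{3}$$

*Then, with probability at least $1-C'/n$,*

$$\|\tilde\beta^{(T)}-\beta^*\|_\Sigma\lesssim\sqrt{q/N}\tag{4}$$

*and*

$$\bigg\|H(\tilde\beta^{(T)}-\beta^*)+\frac1N\sum_{i=1}^N\{\bar K(-\varepsilon_i/h)-\tau\}\mathbf x_i\bigg\|_\Omega\lesssim\frac{q^{5/6}}{n^{1/3}N^{1/2}}+\frac q{Nh^{1/2}}.\tag{5}$$

This is Theorem 4 of TBZ, with the number of rounds that their proof yields, namely $T\asymp\lceil\log m/\log(n/q)\rceil$. Their printed statement has $\log(n/p)$ in place of $\log(n/q)$.

The two versions agree whenever $m\le\exp(\exp\sqrt{np})$. Indeed, in that case $q\le3\sqrt{np}$, so

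$$\log(n/p)\le2\log(n/q)+2\log3\le4\log(n/q),$$

and $T=13\lceil\log m/\log(n/p)\rceil$ satisfies (3). Without any restriction on $m$, the printed version is false, as the following example shows.

**Proposition 4.** *Let $p=1$ and $\tau=1/2$, and let both $K$ and the density of $\varepsilon$ be standard normal. Take $b=(q/n)^{1/3}$ and $h=(q/N)^{1/3}$, and start from the local sample median. Fix any sufficiently small $b_0>0$ and let $m=\lceil\exp\exp(b_0^3n)\rceil$, so that $n/q\to b_0^{-3}$. If $T=O(\log m/\log n)$, then $\sqrt{N/q}\,|\tilde\beta^{(T)}-\beta^*|\to\infty$ in probability as $n\to\infty$.*

Proposition 4 is proved in Appendix B. It plays no part in the proofs of the theorems.

### 2.3 Comparison with prior work

We know of no proof of the finite-sample theorem other than that of TBZ. Jiang and Yu (2021) obtain asymptotic results under polynomial growth conditions. The later papers of Wang and Shen (2024) and Chang et al. (2026) study different estimators for sparse models. The table lists the results that TBZ import and what replaces each of them.

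| Ingredient in TBZ | Taken from | Replacement |
|---|---|---|
| Uniform linearization of the gradient | Proof of Theorem 4.2 in He et al. (2023), which uses a chaining bound of Spokoiny (2013) | Lemmas 6 and 7 |
| Restricted strong convexity | He et al. (2023) | Not needed |
| Bound on the global score | He et al. (2023) | The same two lemmas |
| Rate of the unsmoothed initial estimator | Pan and Zhou (2021) | Display (13) |
| Rate of the smoothed initial estimator | He et al. (2023) | The same display |
| Bregman inequality for an intermediate estimator | Sun, Zhou and Fan (2020) | Not needed |

The first row is the main difficulty. The rate (5) rests on a fluctuation bound of order $\sqrt{(p+x)/(nb)}$, which the usual shortcuts miss. A direct use of the contraction principle sees only the Lipschitz constant $\kappa_u/b$, and loses a factor $b^{-1/2}$. A single net for the Hessian requires a smoother kernel and replaces $p$ by $p\log n$.

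The devices behind Lemma 6 are known. Lemma 5 is a special case of the Donsker–Varadhan inequality. Its use for operator norms in Step 2 is taken from Zhivotovskiy (2024, Section 2.1), who builds on Catoni and Giulini (2017). Averaging over segments, as in Step 3, is the classical route to Morrey's inequality (Gilbarg and Trudinger, 2001, Chapter 7). Bounding a supremum by one averaged exponential moment goes back to Garsia, Rodemich and Rumsey (1970); see also Bednorz (2006) and Audibert and Bousquet (2007).

In the deterministic part, the decomposition (11) follows TBZ. Locating a root by the sign of a radial derivative is also standard (Portnoy, 1984). The contribution here is to combine these devices so that one elementary lemma supplies every probabilistic estimate in the theorem.

## Appendix A. Proof of Main Results

The procedure is affine equivariant, so we work in the coordinates $\delta=\Sigma^{1/2}(\beta-\beta^*)$ and keep the same names for the losses. Residuals become $\varepsilon_i-z_i^{\mathsf T}\delta$, and the norms in both theorems become Euclidean. The matrix $H$ becomes $\mathbb E\{f(0\mid\mathbf x)zz^{\mathsf T}\}\succeq\underline fI_p$. We write $\delta_t$ for the $t$th iterate.

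Let $e=\Sigma^{1/2}(1,0,\dots,0)^{\mathsf T}$. Since the model has an intercept, $\|e\|_2=1$ and $e^{\mathsf T}z=1$.

Let $\xi$ have density $K$ and be independent of the data. For $a\ge0$, define

$$\psi_a(s)=\mathbb P(a\xi\le s)-\tau .$$

Because $\ell_a(u)=\mathbb E\rho_\tau(u+a\xi)$, the function $s\mapsto\ell_a(-s)$ is an indefinite integral of $\psi_a$. For $a>0$, the function $\psi_a(s)=\bar K(s/a)-\tau$ is in turn an indefinite integral of $K_a$.

### A.1 Supporting lemmas

Below, $\mathbb E_U$ denotes integration over an auxiliary variable $U$ with the data held fixed.

**Lemma 5.** *Let $U$ be uniform on a convex body $B\subset\mathbb R^d$, and let $g:B\to\mathbb R$ be bounded and measurable. For all $w\in B$ and $t\in(0,1]$,*

$$\mathbb E_U\,g\big((1-t)w+tU\big)\le d\log(1/t)+\log\mathbb E_U\exp g(U).$$

*Proof.* The point $(1-t)w+tU$ is uniform on a subset of $B$ of relative volume $t^d$. Therefore $\mathbb E_U\exp g((1-t)w+tU)\le t^{-d}\,\mathbb E_U\exp g(U)$. Take logarithms and apply Jensen's inequality. ∎

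The next lemma is the only concentration result we need.

**Lemma 6.** *Assume (C3). Let $\psi$ be a Borel function with $|\psi|\le L$ and, almost surely, $\sup_s\mathbb E\{\psi^2(s-\varepsilon)\mid z\}\le L$. Let $\Psi$ be an indefinite integral of $\psi$, and define*

$$J(\delta)=\frac1k\sum_{i=1}^k(1-\mathbb E)\,\psi(z_i^{\mathsf T}\delta-\varepsilon_i)\,z_iz_i^{\mathsf T},$$

$$R(\delta)=\frac1k\sum_{i=1}^k(1-\mathbb E)\big\{\Psi(z_i^{\mathsf T}\delta-\varepsilon_i)-\Psi(-\varepsilon_i)\big\}z_i .$$

*If $r,x>0$ and $k\ge L(p+x)$, then each of the bounds*

$$\|J(0)\|_2\lesssim\sqrt{\frac{L(p+x)}k},\qquad \sup_{\delta\in\mathbb B(r)}\|R(\delta)\|_2\lesssim r\sqrt{\frac{L(p+x)}k}$$

*holds with probability at least $1-e^{-x}$. The constants depend only on $\upsilon_1$.*

*Proof.* Put $c=1/(8\upsilon_1^2)$, $s=c\sqrt{(p+x)/(kL)}$ and $\lambda=ks/4$. Then

$$sL\le c,\qquad (p+x)/\lambda=(4/c)\sqrt{L(p+x)/k}.\tag{6}$$

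*Step 1: a fixed point and fixed directions.* Fix $\delta\in\mathbb R^p$ and $u,v\in\mathbb B(1)$. Let $W=(z^{\mathsf T}u)(z^{\mathsf T}v)$ and $Y=\psi(z^{\mathsf T}\delta-\varepsilon)W$. Integrating the tail bound in (C3) gives $\mathbb E\exp\{2c(z^{\mathsf T}u)^2\}\le3$. Since $2|W|\le(z^{\mathsf T}u)^2+(z^{\mathsf T}v)^2$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{2c|W|}\le3$. Hence

$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E(e^{sY}-1-sY)\le\frac{s^2}2\,\mathbb E\big(Y^2e^{c|W|}\big)\le\frac{s^2L}2\,\mathbb E\big(W^2e^{c|W|}\big)\le\frac{3s^2L}{c^2}.$$

The second inequality uses $s|Y|\le c|W|$, the third conditions on $z$, and the last uses $(cW)^2/2\le e^{c|W|}$. The right side equals $3(p+x)/k$. By independence,

$$\mathbb E\exp\{4\lambda u^{\mathsf T}J(\delta)v\}\le e^{3(p+x)}.$$

*Step 2: all directions.* Let $U,V$ be independent and uniform on $\mathbb B(1)$. Apply Lemma 5 on $\mathbb B(1)\times\mathbb B(1)$ with $t=1/2$ and $g(u,v)=4\lambda u^{\mathsf T}J(\delta)v$. As $U$ and $V$ have mean zero, the left side at $w=(u,v)$ equals $\lambda u^{\mathsf T}J(\delta)v$. Maximizing over $(u,v)$ gives

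$$e^{\lambda\|J(\delta)\|_2}\le4^p\,\mathbb E_{U,V}\exp\{4\lambda U^{\mathsf T}J(\delta)V\}.$$

By Step 1 and Fubini's theorem,

$$\mathbb Ee^{\lambda\|J(\delta)\|_2}\le e^{5(p+x)}\quad\text{for every fixed }\delta.\tag{7}$$

Markov's inequality gives $\lambda\|J(0)\|_2\le6(p+x)$ with probability at least $1-e^{-x}$. In view of (6), this is the first bound.

*Step 3: all points.* Now let $U$ be uniform on $\mathbb B(r)$. By (7), Fubini's theorem and Markov's inequality,

$$\log\mathbb E_Ue^{\lambda\|J(U)\|_2}\le6(p+x)$$

with probability at least $1-e^{-x}$. Fix a sample for which this holds. For every $\delta\in\mathbb B(r)$,

$$R(U)-R(\delta)=\int_0^1J\big((1-t)\delta+tU\big)(U-\delta)\,dt .$$

This identity uses only that $\Psi$ is an indefinite integral of the bounded function $\psi$. Average over $U$, use $\|U-\delta\|_2\le2r$, and apply Lemma 5 to $g=\lambda\|J(\cdot)\|_2$. The result is

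$$\|\mathbb E_UR(U)-R(\delta)\|_2\le\frac{2r}\lambda\int_0^1\big\{p\log(1/t)+6(p+x)\big\}\,dt\le\frac{14r(p+x)}\lambda .$$

This holds for all $\delta\in\mathbb B(r)$, including $\delta=0$, where $R$ vanishes. Thus $\sup_{\mathbb B(r)}\|R\|_2\le28r(p+x)/\lambda$, which is the second bound. ∎

It remains to describe the population gradient $G_a(\delta)=\mathbb E\{\psi_a(z^{\mathsf T}\delta-\varepsilon)z\}$.

**Lemma 7.** *Assume (C1)–(C3). For all $a\ge0$ and $\delta\in\mathbb R^p$,*

$$\|G_a(0)\|_2\lesssim a^2,\qquad\|G_a(\delta)-G_a(0)-H\delta\|_2\lesssim\|\delta\|_2(\|\delta\|_2+a).$$

*Proof.* Write $\mathbb P(\varepsilon\le s\mid z)=\tau+f(0\mid\mathbf x)s+\omega_z(s)$. By (C1), $\omega_z(0)=0$ and $|\omega_z'(s)|\le l_0|s|$. Since $\mathbb E\xi=0$,

$$G_a(\delta)=\mathbb E\big[\{\mathbb 1(\varepsilon\le z^{\mathsf T}\delta-a\xi)-\tau\}z\big]=H\delta+\mathbb E\{\omega_z(z^{\mathsf T}\delta-a\xi)z\}.$$

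Moreover,

$$|\omega_z(-a\xi)|\le l_0a^2\xi^2,\qquad|\omega_z(z^{\mathsf T}\delta-a\xi)-\omega_z(-a\xi)|\le l_0|z^{\mathsf T}\delta|\big(|z^{\mathsf T}\delta|+a|\xi|\big).$$

Multiply each inequality by $|z^{\mathsf T}u|$ for a unit vector $u$ and take expectations. Both claims follow from Hölder's inequality, (C2) and (C3). ∎

### A.2 Proof of Theorem 1

*Linearization.* Define

$$\Delta_1(\delta)=\nabla\hat Q_{1,b}(\delta)-\nabla\hat Q_{1,b}(0)-H\delta,\qquad\Delta(\delta)=\nabla\hat Q_h(\delta)-\nabla\hat Q_h(0)-H\delta .$$

An $l_0$-Lipschitz density that takes the value $M$ has integral at least $M^2/l_0$, so $f\le\sqrt{l_0}$. Hence $\mathbb E\{K_a^2(s-\varepsilon)\mid z\}\le\kappa_u\sqrt{l_0}/a$, and Lemma 6 applies to $(\psi,\Psi)=(K_a,\psi_a)$ with $L=\kappa_u\max(1,\sqrt{l_0})/a$.

Take $(k,a)=(n,b)$ and $(k,a)=(N,h)$. In both cases, $k\ge L(p+x)$ follows from $C_0\eta\le1/2$ when $C_0$ is large. The corresponding processes $R$ are $(1-\mathbb E)\Delta_1$ and $(1-\mathbb E)\Delta$, while Lemma 7 bounds $\mathbb E\Delta_1$ and $\mathbb E\Delta$. So, for $C_0$ large enough and each fixed $0<r\le r_0+2r_*/\underline f\lesssim b$,

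$$\sup_{\delta\in\mathbb B(r)}\max\big\{\|\Delta_1(\delta)\|_2,\|\Delta(\delta)\|_2\big\}\le\underline f\,\theta r/3\tag{8}$$

with probability at least $1-2e^{-x}$.

*Iteration.* Define the deterministic radii

$$s_t=\theta^tr_0+2r_*/\underline f,\qquad t\ge0.\tag{9}$$

Since $\theta\le1/2$,

$$\theta s_{t-1}+r_*/\underline f\le s_t<s_{t-1}.\tag{10}$$

Outside an event of probability at most $2Te^{-x}$, the bound (8) holds for all of $r=s_0,\dots,s_{T-1}$. Assume this and $\mathcal E$. We show by induction that $\delta_t\in\mathbb B(s_t)$, which is clear for $t=0$.

Suppose that $\delta_{t-1}\in\mathbb B(r)$ with $r=s_{t-1}$. By the definition of $\tilde Q^{(t)}$,

$$\nabla\tilde Q^{(t)}(\delta)-H\delta-\nabla\hat Q_h(0)=\Delta_1(\delta)-\Delta_1(\delta_{t-1})+\Delta(\delta_{t-1}).\tag{11}$$

For $\delta\in\mathbb B(r)$, the right side has norm at most $\underline f\theta r$. On the sphere $\|\delta\|_2=r$, it follows from (10) that

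$$\langle\nabla\tilde Q^{(t)}(\delta),\delta\rangle\ge r\,(\underline fr-r_*-\underline f\theta r)>0 .$$

By convexity, $\tilde Q^{(t)}$ is strictly increasing beyond this sphere along every ray from the origin. It therefore attains its minimum, and every minimizer $\delta_t$ lies in $\mathbb B(r)$. Substituting $\delta=\delta_t$ in (11), where the gradient vanishes, gives

$$\|H\delta_t+\nabla\hat Q_h(0)\|_2\le\underline f\,\theta s_{t-1}.\tag{12}$$

Consequently $\|\delta_t\|_2\le\theta s_{t-1}+r_*/\underline f\le s_t$, which completes the induction. At $t=T$, this inequality is (1), and (12) is (2). ∎

### A.3 Proof of Theorem 3

Set $x=\log(n\log m)$, so that $p+x=q$. Take $r_0=A\sqrt{q/n}$ and $r_*=A\sqrt{q/N}$ for a large constant $A$. We first show that $\mathbb P(\mathcal E)\ge1-2e^{-x}$. For this we use Lemma 6 with $\psi=\psi_a$, $\Psi(s)=\ell_a(-s)$ and $L=1$.

*The score.* Take $(k,a)=(N,h)$. Since $z_i^{\mathsf T}e=1$, we have $\nabla\hat Q_h(0)=J(0)e+G_h(0)$. By Lemmas 6 and 7, with probability at least $1-e^{-x}$,

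$$\|\nabla\hat Q_h(0)\|_2\lesssim\sqrt{q/N}+h^2\lesssim\sqrt{q/N}.$$

Thus $\|\nabla\hat Q_h(0)\|_2\le r_*$ when $A$ is large.

*The initial estimator.* Take $k=n$ and $a\in\{0,b\}$, so that $a^2\lesssim\sqrt{q/n}$. Apply Lemmas 6 and 7, and use $2ar_0\le a^2+r_0^2$. With probability at least $1-e^{-x}$, every $\delta$ with $\|\delta\|_2=r_0$ satisfies

$$\begin{aligned}\hat Q_{1,a}(\delta)-\hat Q_{1,a}(0)&=\int_0^1\delta^{\mathsf T}G_a(t\delta)\,dt+e^{\mathsf T}R(\delta)\\&\ge\tfrac12\underline fr_0^2-C_1r_0\big(\sqrt{q/n}+r_0^2\big),\end{aligned}\tag{13}$$

where $C_1$ does not depend on $A$. The right side is positive if $A\ge4C_1/\underline f$ and $n/q>A^4$. By convexity, $\hat Q_{1,a}$ then attains its minimum, and all its minimizers lie in $\mathbb B(r_0)$.

*Conclusion.* The chosen bandwidths satisfy $\max(h,r_0,r_*)\lesssim b$ and

$$\eta\asymp(q/n)^{1/3}+\sqrt{q/(Nh)}\lesssim(q/n)^{1/4}.$$

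Hence $\theta\le\min\{1/2,(q/n)^{1/6}\}$ when $n/q$ is large, and Theorem 1 applies. The lower bound in (3) gives $\theta^{T-1}\le m^{-1/2}=r_*/r_0$. The right sides of (1) and (2) are therefore of order $r_*$ and $\eta r_*$, which are the bounds (4) and (5).

Finally, since $T\lesssim\log m$, the total failure probability is at most $(2T+2)/(n\log m)\lesssim1/n$. ∎

## Appendix B. Proof of Proposition 4

Here $b\to b_0$ and $h\to0$. All the bounds below hold with probability tending to one.

Section A.3 uses the lower bound on $T$ only after Theorem 1 has been applied. So $\delta_0,\dots,\delta_T$ still lie in $[-s_0,s_0]$, where $s_0\lesssim b^{3/2}$ is given by (9). The argument at (13), with $(k,a)=(N,h)$, shows that the minimizer $\hat\delta$ of $\hat Q_h$ satisfies $|\hat\delta|\lesssim\sqrt{q/N}\le m^{-1/2}$.

The functions $\hat Q_{1,b}''$ and $\hat Q_h''$ are Gaussian kernel density estimates. Their means are the $N(0,1+b^2)$ and $N(0,1+h^2)$ densities. By integration by parts, an estimate with bandwidth $a$ and sample size $k$ differs from its mean by at most a constant times $a^{-1}$ times the Kolmogorov distance between the empirical and true distributions. That distance is $O_{\mathbb P}(k^{-1/2})$, and both $nb^2$ and $Nh^2$ diverge. Hence, uniformly in $s,s'\in[-s_0,s_0]$,

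$$\frac{\hat Q_h''(s)}{\hat Q_{1,b}''(s')}=\sqrt{1+b_0^2}\,\{1+O(b_0^3)\}+o_{\mathbb P}(1)\ge1+\frac{b_0^2}4 .$$

The first-order condition for $\delta_t$ reads

$$\hat Q_{1,b}'(\delta_t)-\hat Q_{1,b}'(\delta_{t-1})=\hat Q_h'(\hat\delta)-\hat Q_h'(\delta_{t-1}).$$

Applying the mean value theorem to each side gives points $s,s'\in[-s_0,s_0]$ with

$$\delta_t-\hat\delta=\big\{1-\hat Q_h''(s)/\hat Q_{1,b}''(s')\big\}(\delta_{t-1}-\hat\delta).$$

Thus $|\delta_T-\hat\delta|\ge(b_0^2/4)^T|\delta_0-\hat\delta|$. The scaled sample median $\sqrt n\,\delta_0$ has a nondegenerate normal limit, so $|\delta_0-\hat\delta|\ge1/n$. Both $T$ and $\log n$ are $o(\log m)$. It follows that $|\delta_T|\ge m^{-o(1)}$, whereas $\sqrt{q/N}\le m^{-1/2}$. ∎

## References

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* **8** 863–889.

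Bednorz, W. (2006). A theorem on majorizing measures. *Annals of Probability* **34** 1771–1781.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business and Economic Statistics* **39** 338–357.

Garsia, A. M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal* **20** 565–578.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics* **232** 367–388.

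Jiang, R. and Yu, K. (2021). Smoothing quantile regression for a distributed system. *Neurocomputing* **466** 311–326.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* **114** 668–681.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

Pan, X. and Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: Non-asymptotic theory under random design. *Information and Inference* **10** 813–861.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *Annals of Statistics* **12** 1298–1309.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *Proceedings of the 31st International Conference on Machine Learning* 1000–1008.

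Spokoiny, V. (2013). Bernstein–von Mises theorem for growing parameter dimension. arXiv:1302.3430.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* **115** 254–265.

Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research* **23**. arXiv:2110.13113.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics* **47** 1634–1662.

Wang, C. and Shen, Z. (2024). Distributed high-dimensional quantile regression: Estimation efficiency and support recovery. arXiv:2405.07552.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. *Proceedings of the 34th International Conference on Machine Learning* 3636–3645.

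Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability* **29**. arXiv:2108.08198.
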